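# Variance Dominance Between Estimands for Causal Effect Queries Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract**

One estimand for a causal query dominates another if its asymptotic variance is no larger under every distribution compatible with the causal diagram. Graphical dominance rules are known for back-door and front-door estimands, and their extension to general estimands has been posed as an open problem. We show that no complete extension exists. With a binary outcome, dominance is undecidable in every fixed connected diagram that implies a conditional independence, apart from one family of stars that the theorem does not cover. If estimands may also contain addition, there is a dichotomy for all diagrams: either every estimand has the same variance, or dominance is undecidable. On a five-variable diagram with binary treatment and no latent variables, undecidability holds even for division-free estimands built like the front-door formula. Once division is allowed there, no algorithm distinguishes a dominating estimand from one that is worse by an unbounded factor.

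## 1 INTRODUCTION

A causal diagram answers some questions before any data are collected. The best-known example is identifiability. The ID algorithm decides from the diagram whether $P(y\mid do(x))$ can be written in terms of observational probabilities, and the do-calculus is a complete system of rules for finding such an expression, called an *estimand* [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Pearl, 2009].

A query usually has many estimands, whose plug-in estimators can differ greatly in variance. For covariate adjustment, the diagram says much about these differences. Henckel et al. [2022], Rotnitzky and Smucler [2020] and Smucler et al. [2022] give conditions under which one adjustment set is never worse than another. Kim et al. [2026] characterize when a uniformly best set exists, and show that this is coNP-complete to decide. Without latent variables, Guo et al. [2023] give an efficient identifying formula.

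Raichev et al. [2026] prove a dominance rule for front-door estimands and use data to make the comparisons that their rules leave open. They close with the problem of comparing general estimands from graph structure. **We ask whether variance comparison, like identification, admits an algorithm or a complete calculus.**

**Results.** It admits neither. Theorem 1 shows that, outside degenerate diagrams, a single instance of strict dominance makes dominance undecidable in that diagram. Every d-separation supplies such an instance. Theorem 2 gives a dichotomy for all diagrams when addition is allowed. Theorems 3 and 4 show that the problem remains undecidable for division-free estimands and for arbitrarily coarse comparisons.

The closest undecidability results that we know concern other problems. Ibeling et al. [2024] show that probabilistic logics with summation are undecidable over unbounded domains, using a theorem of Li [2022] on conditional independence implication. Our problem has no premises or logical connectives. It is one inequality between the variances of two correct estimands in a fixed diagram. Freni et al. [2026] study the separate problem of checking that a formula is correct.

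We reduce from Hilbert's tenth problem. The strategy of penalizing non-integrality follows Hatami and Norin [2011], and the use of power sums follows Blekherman et al. [2022] and Acevedo et al. [2023]. Debus and Schabert [2026] prove that nonnegativity of homogeneous polynomials in power sums is undecidable. We need a version with a gap, which we prove as Lemma 1. The new step is to make such a polynomial control the *variance* of an estimand while leaving its *value* unchanged, using only operations on conditional probabilities.

## 2 BACKGROUND

**Causal diagrams.** A diagram $\mathcal G$ is an acyclic graph over observed variables $\boldsymbol V$, with directed edges and with bidirected edges for latent confounding. We fix a treatment $X$, an outcome $Y$ and an identifiable query $\psi(y)=P(y\mid do(x))$. Throughout, $Y\in\{0,1\}$, and $P(1)$ means $P(Y=1)$. The other variables have arbitrary finite domains unless stated otherwise.

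The set $\mathcal M(\mathcal G)$ contains all strictly positive observational distributions, over all such domains, generated by structural causal models (SCMs) with diagram $\mathcal G$. A mechanism may ignore some of its arguments.

**Expressions and estimands.** A variable may be represented by several symbols, as $X$ is by $x$ and $x'$ in the front-door formula
$$\sum_z P(z\mid x)\sum_{x'}P(y\mid x',z)P(x').$$
An *atom* is an observational probability $P(\boldsymbol a\mid\boldsymbol b)$ containing at most one symbol for each variable. An *expression* is built from atoms by products, quotients and summation over a symbol. These are the operations in the output of the ID algorithm. There are no numerical constants, named values or subtractions. Addition of two expressions is allowed only in Theorem 2.

A *kernel* is an expression that sums to one over designated output symbols at every positive distribution. Its other free symbols are its inputs. An *estimand* is a kernel $\Psi$, with output $y$ and no input other than $x$, that equals $\psi$ on $\mathcal M(\mathcal G)$. Any identifying expression gives an estimand after averaging over superfluous free symbols and normalizing over $y$.

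**Kernel operations.** Kernels can be *chained*, as in $k(\boldsymbol a\mid\boldsymbol b,\boldsymbol c)\,k'(\boldsymbol b\mid\boldsymbol c)$, *marginalized* over an output, or *conditioned* on an output. Freni et al. [2026] use a grammar of this kind. An *acyclic sum-product* is a kernel obtained from atoms by chaining and marginalizing only. It is thus a marginal of a Bayesian network whose tables are atoms. The back-door formula, front-door formula and g-formula all have this form.

**Variance and dominance.** For fixed domains, $\Psi$ is a rational function of $P$. Its influence function $\varphi_\Psi$ is the mean-zero function satisfying
$$\frac{d}{dt}\Psi\big((1+t\xi)P\big)\Big|_{t=0}=\mathbb E_P[\varphi_\Psi\,\xi]$$
for every mean-zero $\xi$. The plug-in estimator has asymptotic variance $\sigma_x^2(\Psi;P)=\mathbb E_P[\varphi_\Psi^2]$, which is the same for both values of $y$. We often suppress $x$ and $P$. As in Raichev et al. [2026], $\Psi$ *dominates* $\Psi'$, written $\Psi\preccurlyeq\Psi'$, if
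$$\sigma_x^2(\Psi;P)\le\sigma_x^2(\Psi';P)\qquad\text{for all }P\in\mathcal M(\mathcal G)\text{ and all }x.$$
Dominance is *strict* if the inequality is strict somewhere.

We repeatedly use one consequence of the product rule. Suppose the coefficients $w_j$ depend smoothly on the distribution and always sum to one. At a distribution where the functionals $\Psi_j$ are all equal,
$$\varphi_{\sum_jw_j\Psi_j}=\sum_jw_j\,\varphi_{\Psi_j}.\tag{1}$$

**Undecidability.** Whether an integer polynomial $Q$ has an integer zero is undecidable [Matiyasevich, 1970]. Since a zero can be found by search, the polynomials without one cannot be enumerated by any algorithm.

We say that *dominance is undecidable* in the following strong sense: an algorithm maps each $Q$ to estimands $\Psi,\Psi'$ such that $\Psi\preccurlyeq\Psi'$ if and only if $Q$ has no integer zero. The diagram and query stay fixed, and both outputs are always correct estimands.

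## 3 DOMINANCE IN ARBITRARY DIAGRAMS

We start from the rule shared by back-door and front-door adjustment.

**Proposition 1.** *[Smucler et al., 2022, Raichev et al., 2026] Let $\boldsymbol Z\subseteq\boldsymbol Z'$ be two back-door sets or two front-door sets, with $Y\perp\!\!\!\perp\boldsymbol Z'\setminus\boldsymbol Z\mid\boldsymbol Z,X$ in $\mathcal G$. Then the estimand for $\boldsymbol Z$ dominates the estimand for $\boldsymbol Z'$.*

Our main theorem concerns any diagram in which this or any other rule yields a strict improvement. Call $\mathcal G$ an *outcome star* if every edge touches $Y$ and at most one neighbor is joined to $Y$ by an edge with an arrowhead at $Y$. The typical example is $X\to Y$ together with leaf children of $Y$.

**Theorem 1.** *Let $\mathcal G$ be connected and not an outcome star. If some estimand $\Psi_0$ strictly dominates another estimand $\Psi_1$, then dominance is undecidable in $\mathcal G$. The reduction uses only kernel operations applied to $\Psi_0$, $\Psi_1$ and atoms.*

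*Proof.* See Appendix B. □

The proof rests on a property of binary variables. Draw an outcome from $\Psi'$, pass it through a noisy channel, and redraw it from the posterior with prior $\Psi$. The result has distribution $(1-\lambda)\Psi+\lambda\Psi'$, where $\lambda$ depends on the channel. This is a correct estimand for every channel, but its variance depends on $\lambda$. Channels assembled from atoms let $\lambda$ depend on the singular values of a conditional probability table. The multiplicities of those singular values serve as the unknowns of $Q$.

The hypothesis of Theorem 1 does not require an adjustment set.

**Proposition 2.** *If a connected diagram implies a d-separation between two observed variables, then every identifiable query has two estimands of which one strictly dominates the other.*

*Proof.* See Appendix C. □

**Corollary 1.** *Let $\mathcal G$ be connected, not an outcome star, and have at least one d-separation. Then dominance is undecidable for every identifiable query $P(y\mid do(x))$ in $\mathcal G$.*

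For example, this covers the three-variable diagrams $I\to X\to Y$, $\;X\to M\to Y$ and $X\to Y\leftarrow Z$. It also covers the front-door diagram with a chain of two or more mediators.

A diagram without d-separations can still impose equality constraints, known as Verma constraints. If expressions may be added, we can treat these diagrams and all others.

**Theorem 2.** *Allow addition in expressions. For every diagram and every identifiable query, exactly one of the following holds:*

1. *At each $P\in\mathcal M(\mathcal G)$ and each $x$, all estimands have the same variance.*
2. *Dominance is undecidable.*

*Proof.* See Appendix C. □

Thus, in this language, dominance is decidable only when the choice of estimand has no effect on asymptotic variance.

## 4 RESTRICTED AND APPROXIMATE COMPARISONS

The estimands in Theorem 1 contain nested quotients, and the treatment may need many values. Neither feature is necessary. Let $\mathcal G_5$ be the diagram
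$$I\to X\to Y,\qquad A\to Y\leftarrow B,$$
with $X$ binary. It has one instrument, two predictors of the outcome and no latent variables.

**Theorem 3.** *In $\mathcal G_5$, dominance is undecidable among acyclic sum-product estimands.*

One might settle for knowing that an estimand is within some constant factor of its competitor. For general estimands, that is also undecidable.

**Theorem 4.** *From an integer polynomial $Q$ one can compute estimands $\Psi,\Psi'$ for $\mathcal G_5$ such that $\Psi\preccurlyeq\Psi'$ if $Q$ has no integer zero, and otherwise*
$$\sup_{P\in\mathcal M(\mathcal G_5),\,x}\ \frac{\sigma_x^2(\Psi;P)}{\sigma_x^2(\Psi';P)}=\infty.$$

*Proofs.* See Appendix D. Both theorems remain true if $I$ is also required to be binary. □

**Corollary 2.** *For acyclic sum-product estimands in $\mathcal G_5$:*

*(a) No sound system of rules with mechanically checkable derivations proves every true dominance statement.*

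*(b) No computable function of the two estimands bounds the domain sizes needed to refute a false dominance statement.*

*Proof.* A system as in (a) would let us enumerate the polynomials without integer zeros. For fixed domains, dominance is a first-order statement about finitely many real table entries, and is therefore decidable [Tarski, 1951]. A bound as in (b) would then contradict Theorem 3. □

Part (a) holds by the same argument wherever Section 3 gives undecidability.

## 5 CONCLUSION

Identification has an algorithm and a complete calculus. Variance dominance has neither, even in fixed diagrams with three variables. A complete theory of comparison must therefore restrict the estimands, bound the domains, or use information about the distribution, as the data-based methods of Raichev et al. [2026] do.

Our results concern the comparison of two given estimands, and the estimands we construct are long and reuse variables. They do not rule out complete criteria for families such as adjustment formulas or the direct outputs of the ID algorithm. Nor do they prevent the construction of efficient estimators [Guo et al., 2023, Wei, 2026]. For connected diagrams and expressions without addition, two questions remain: whether dominance is decidable in outcome stars, and whether Verma constraints alone always produce strict dominance.

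# Appendix

## A ENCODING A DIOPHANTINE EQUATION

For a finite sequence $u$ of nonnegative reals, let $\pi_r(u)=\sum_ju_j^r$ for $r\ge1$. We give the power sum $\pi_r$ degree $r$.

**Lemma 1.** *From an integer polynomial $Q$ one can compute $d\ge1$ and integer polynomials $F,H$ in the power sums, homogeneous of degree $d$ and nonnegative at every $u$, such that:*

*(a) If $Q$ has no integer zero, then $F(u)\le H(u)$ for every $u$.*

*(b) If $Q$ has an integer zero, then $H(u^*)=0<F(u^*)$ for some $u^*$ with positive entries.*

*Proof.* Replace each unknown by a difference of two new unknowns. Then $Q$ has $k\ge2$ unknowns, and if it has an integer zero, it has one with positive coordinates.

For $l=1,\dots,k$, let $L_l$ be the polynomial of degree $k$ that equals one at $l$ and zero at the other points of $\{0,\dots,k\}$. Let $h(t)=3t^2-2t^3$. For a sequence $z$, define
$$a_l=\sum_jh(L_l(z_j)),\qquad e=\sum_{l,j}L_l(z_j)^2\big(1-L_l(z_j)\big)^2.$$
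Since $L_l(0)=0$, these are rational linear combinations of power sums.

For $t\le1/2$ we have $|h(t)|=t^2(3-2t)\le8t^2(1-t)^2$. Because $1-h(t)=h(1-t)$, the same bound holds for $|1-h(t)|$ when $t\ge1/2$. Hence some $m\in\mathbb Z^k$ satisfies $\|a-m\|_1\le8e$.

By bounding the partial derivatives of $Q$, compute an integer $C\ge1$ such that $\Lambda(a)=C(1+\|a\|_2^2)^{\deg Q}$ satisfies
$$|Q(a)-Q(a')|\le\Lambda(a)\|a-a'\|_1\qquad\text{whenever }\|a-a'\|_1\le1.$$
Put $\Phi(z)=4Q(a)^2+16\Lambda(a)e\ge0$. If $\Phi(z)<1$, then $8e<1/2$ and
$$|Q(m)|\le|Q(a)|+8\Lambda(a)e<1,$$
so $Q(m)=0$. Thus $\Phi\ge1$ everywhere if $Q$ has no integer zero. Conversely, if $m$ is a positive zero, let $u^*$ contain the number $l$ exactly $m_l$ times, for each $l$. At $u^*$ we have $a=m$, $e=0$ and $\Phi=0$.

It remains to homogenize. Let $w(t)=t_1\cdots t_k\prod_{l<l'}(t_l-t_{l'})^2$. Summing over all $k$-tuples of indices, set
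$$D=\sum w(u_{j_1},\dots,u_{j_k}),\qquad N=\frac{2}{k(k+1)}\sum w(u_{j_1},\dots,u_{j_k})\,(u_{j_1}+\dots+u_{j_k}).$$
Every monomial of $w$ contains every $t_l$, so $D$ and $N$ are homogeneous polynomials in the power sums, with $\deg N=\deg D+1$. They are nonnegative and vanish together. At $u^*$ only permutations of $(1,\dots,k)$ contribute, so $N=D>0$.

Choose an integer $b>\deg\Phi$ and define
$$F=N^b,\qquad H=N^b\,\Phi(uD/N).$$
A monomial of degree $r$ in $\Phi$ is multiplied by $D^rN^{b-r}$. Hence $H$ is a polynomial, is homogeneous of degree $d=b\deg N$, and vanishes when $N=0$. The properties of $\Phi$ give nonnegativity, (a) and (b). Finally, multiply $F$ and $H$ by a common denominator. □

The next lemma represents these polynomials by probabilities, in the spirit of a Bernoulli factory [Keane and O'Brien, 1994]. Our language has no Boolean operations, so we multiply using a noisy gate.

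A *coin* is a kernel $\mu$ whose only output is a symbol of $Y$. Its *bias* is $\mu(1)$, a function of $P$ and the inputs. Let $\mathcal D$ be the additive group of functions
$$f=\sum_{j=1}^n\big(\mu_j^+(1)-\mu_j^-(1)\big),\tag{2}$$
each presented by an explicit list of coins.

Fix a coin $W(y'\mid a,b)$, whose two inputs may be symbols of the same variable. Put $M(a,b)=W(1\mid a,b)-P(1)$. Let $u(P)$ be the squared singular values of the matrix with entries $\sqrt{P(a)P(b)}\,M(a,b)$. Also fix a coin $g(y'\mid y_1,y_2)$, called the *gate*, and put
$$\kappa=g(1\mid1,1)-g(1\mid1,0)-g(1\mid0,1)+g(1\mid0,0).$$

**Lemma 2.** *If $f,f'\in\mathcal D$, then $\kappa ff'\in\mathcal D$. If $G$ is an integer polynomial in the power sums, homogeneous of degree $d\ge1$, then $\kappa^{2d-1}G(u(P))\in\mathcal D$, using coins without inputs. Both constructions are effective and use only chaining and marginalizing of the given coins, $W$, $g$ and atoms.*

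*Proof.* Feed coins with biases $t,t'$ into the gate. The resulting coin has bias $c_0+c_1t+c_2t'+\kappa tt'$, where $c_0,c_1,c_2$ depend only on the gate. The alternating sum over the four pairs $(t^\pm,t'^\pm)$ is $\kappa(t^+-t^-)(t'^+-t'^-)$. The first claim follows by bilinearity.

The group $\mathcal D$ contains $M(a,b)$. It is closed under renaming inputs and under averaging an input against its observational marginal. With $a_{r+1}=a_1$, expanding a trace gives
$$\pi_r(u(P))=\sum_{a_1,b_1,\dots,a_r,b_r}\ \prod_{l=1}^rP(a_l)P(b_l)\,M(a_l,b_l)\,M(a_{l+1},b_l).$$
So $\kappa^{2r-1}\pi_r\in\mathcal D$. Multiplying these elements by the first claim gives $\kappa^{2d-1}$ times any monomial of degree $d$. Integer combinations finish the proof. □

We will also need to meet several conditions at one distribution. The *refinement* $P^{(m)}$ attaches to each $V\ne Y$ an independent uniform label with $m_V$ values. Refinement preserves membership in $\mathcal M(\mathcal G)$ and the value of the query.

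**Lemma 3.** *(a) Suppose a signed sum of expressions, possibly using addition, is nonzero at $P$. Then it is nonzero at some $P^{(m)}$ in which every $m_V$ is a multiple of any prescribed positive integer. The same holds for having a nonzero derivative.*

*(b) Let $P,P'\in\mathcal M(\mathcal G)$ have the same domains. Let $R$ be a rational function, defined at all positive distributions on them, with $R(P')\ne0$. Then every neighborhood of $P$ contains a member of $\mathcal M(\mathcal G)$ at which $R\ne0$.*

*Proof.* (a) By induction on expressions, the value at $P^{(m)}$ ignores the labels of the free symbols and is a subtraction-free rational function of $(P,m)$. A signed sum of these, or its derivative in a fixed direction of $P$, is therefore rational in $m$ and has no poles at positive $m$. If it is nonzero at $m=(1,\dots,1)$, it cannot vanish on a product of infinite sets of positive integers.

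(b) Take SCMs for $P$ and $P'$ with independent exogenous variables. Let each observed variable independently use its second mechanism with probability $t$, and its first otherwise. The resulting distribution $P_t$ is positive, lies in $\mathcal M(\mathcal G)$, and is polynomial in $t$. Since $R(P_1)\neq0$, the function $R(P_t)$ has finitely many zeros. Take $t>0$ small. □

## B PROOF OF THEOREM 1

Take $F,H,d$ from Lemma 1. In this appendix, $F$ and $H$ are evaluated at $u(P)$.

**Step 1: The table and the gate.** Since $\mathcal G$ is connected and is not an outcome star, it has a path $Y-A-B$, or a path $A-Y-B$ with a collider at $Y$. In either case $A$ is adjacent to $Y$.

- *Case 1: the middle vertex is a collider.* Set $W(y'\mid a,b)=P(y'\mid a,b)$.
- *Case 2: the path is $Y-A-B$ and $A$ is not a collider.* Set $W(y'\mid b,b')\propto\sum_aP(a)P(y'\mid a)P(b\mid a)P(b'\mid a)$.

Here $\propto$ means normalization over the output, which is a conditioning operation. In both cases define
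$$K(y_1\mid y')=\sum_aP(y_1\mid a)P(a\mid y'),\qquad g(y'\mid y_1,y_2)\propto P(y')K(y_1\mid y')K(y_2\mid y').$$

**Step 2: Mixing estimands.** Call a function $\theta(P,x)\in[0,1]$ on the model a *weight* if there is an explicit construction by kernel operations that turns any two estimands $\Psi,\Psi'$ into an estimand with influence function $(1-\theta)\varphi_\Psi+\theta\varphi_{\Psi'}$.

The constants $0$ and $1$ are weights. If $\alpha,\theta,\theta'$ are weights, nesting their constructions shows that $(1-\alpha)\theta+\alpha\theta'$ is one. In particular, weights are closed under products and under $\theta\mapsto1-\theta$.

Let $\mu$ be a coin without inputs. With $c,z,y',y''$ symbols of $Y$, consider
$$\sum_{c,z,y'}\mu(c)\,\Psi'(y')\,g(z\mid y',c)\,\frac{\Psi(y)\,g(z\mid y,c)}{\sum_{y''}\Psi(y'')\,g(z\mid y'',c)}.\tag{3}$$
For fixed $c$, the transition $y'\to z\to y$ is a $2\times2$ stochastic matrix with stationary distribution $\Psi$. It therefore equals $(1-\lambda_c)\Psi(y)+\lambda_c\mathbb 1\{y=y'\}$. Its determinant is
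$$\lambda_c=\frac{\Psi(0)\Psi(1)\big(g(1\mid1,c)-g(1\mid0,c)\big)^2}{q_c(1-q_c)},\qquad q_c=\sum_{y'}\Psi(y')g(1\mid y',c).\tag{4}$$
Positivity gives $0\le\lambda_c<1$. Thus (3) equals $(1-\lambda_\mu)\Psi+\lambda_\mu\Psi'$ at every positive distribution, where
$$\lambda_\mu=\lambda_0+\gamma\,\mu(1),\qquad\gamma=\lambda_1-\lambda_0.$$
On the model $\Psi=\psi$, so $\lambda_\mu$ does not depend on which estimands are mixed. By (1), it is a weight.

**Step 3: The two estimands.** By Lemma 2, both $\kappa^{2d-1}F$ and $\kappa^{2d-1}(H-F)$ have the form (2). Multiplying (2) by $\gamma$ gives $\sum_j(\lambda_{\mu_j^+}-\lambda_{\mu_j^-})$. Expanding the product of the two resulting sums, we compute weights $\theta_j^\pm$ such that
$$\gamma^2\kappa^{4d-2}F(H-F)=\sum_{j=1}^n(\theta_j^+-\theta_j^-),\qquad n\ge2.$$

Let $\alpha$ be the weight $\lambda_\mu$ for the coin $\mu(c)=P(c)$. Define weights recursively by
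$$S_{n+1}^\pm=0,\qquad S_j^\pm=(1-\alpha)S_{j+1}^\pm+\alpha\,\big[(1-\alpha)^{n-j}\theta_j^\pm\big].$$
Then $\Theta^\pm:=S_1^\pm=\alpha(1-\alpha)^{n-1}\sum_j\theta_j^\pm$. Since $n\alpha(1-\alpha)^{n-1}\le(1-1/n)^{n-1}\le1/2$, both weights are at most $1/2$. Moreover,
$$\Theta^+-\Theta^-=\alpha(1-\alpha)^{n-1}\gamma^2\kappa^{4d-2}F(H-F).\tag{5}$$

Let $\Psi^\pm$ be the estimands with influence functions $(1-\Theta^\pm)\varphi_{\Psi_1}+\Theta^\pm\varphi_{\Psi_0}$. Write
$$\Delta=\sigma^2(\Psi_1)-\sigma^2(\Psi_0)\ge0,\qquad\Gamma=\mathbb E\big[(\varphi_{\Psi_1}-\varphi_{\Psi_0})^2\big].$$
The mixture with weight $\theta$ has variance $\sigma^2(\Psi_1)-\theta\Delta-\theta(1-\theta)\Gamma$. Hence
$$\sigma^2(\Psi^-)-\sigma^2(\Psi^+)=(\Theta^+-\Theta^-)\big[\Delta+(1-\Theta^+-\Theta^-)\Gamma\big].\tag{6}$$
If $Q$ has no integer zero, (5) and (6) are nonnegative throughout the model. Therefore $\Psi^+\preccurlyeq\Psi^-$.

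**Step 4: A counterexample when $Q$ has a zero.** It suffices to find $P\in\mathcal M(\mathcal G)$ and $x$ with
$$\text{(i) } H<F,\qquad\text{(ii) }\kappa\gamma\alpha\ne0,\qquad\text{(iii) }\Gamma>0.$$
Indeed, $\Theta^+<\Theta^-\le1/2$ then holds, and (6) is negative. We first meet the conditions separately. Variables not mentioned below are independent fair bits.

*Condition (i).* Let $u^*$ have length $J$, and choose $s_j\in(0,1)$ with $s_j^2$ proportional to $u_j^*$.

In Case 1, let $a,b\in\{-1,1\}^J$ and, for small $\varepsilon>0$, set
$$P(y,a,b)\propto1+\varepsilon(2y-1)\sum_js_ja_jb_j.\tag{7}$$
The three variables are pairwise independent and uniform. So the path generates (7): draw its endpoints independently, then draw the collider given both. Across a bidirected edge, the endpoint copies the shared latent variable. Here $M=(\varepsilon/2)\sum_js_ja_jb_j$, and the coordinate functions are orthonormal. The nonzero entries of $u(P)$ are therefore proportional to $u^*$, giving $H=0<F$.

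In Case 2, the path generates every positive distribution with $Y\perp\!\!\!\perp B\mid A$. Let $A=(j,t)$, where $j$ is uniform on $\{1,\dots,J\}$ and, independently, $t=1,-1,0$ with probabilities $1/4,1/4,1/2$. For $b\in\{-1,1\}^J$, set
$$P(b\mid j,t)=2^{-J}(1+\varepsilon tb_j),\qquad P(1\mid j,t)=\tfrac12\big(1+s_j(2t^2-1)\big).$$
Then $B$ is uniform, $P(1)=1/2$, and
$$M(b,b')=\frac{\frac{\varepsilon^2}{4J}\sum_js_jb_jb_j'}{1+\frac{\varepsilon^2}{2J}\sum_jb_jb_j'}.$$
As $\varepsilon\to0$, the table $4J\varepsilon^{-2}M$ tends to $\sum_js_jb_jb_j'$. Homogeneity and continuity give $H<F$ for small $\varepsilon$.

*Condition (ii).* The odds of output $1$ under $g(\cdot\mid y_1,y_2)$ are $o_{y_1}o_{y_2}$, where
$$o_c=\sqrt{\frac{P(1)}{P(0)}}\ \frac{K(c\mid1)}{K(c\mid0)}.$$
Take $A$ binary, $P(1)=1/3$, and a small nonzero dependence between $A$ and $Y$. Then $0<o_0<o_1<1$, and
$$\kappa=\frac{(o_1-o_0)^2(1-o_0o_1)}{(1+o_0^2)(1+o_1^2)(1+o_0o_1)}>0.$$
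Put $v=\psi(1)o_1+\psi(0)o_0$ and $v'=\psi(1)o_0+\psi(0)o_1$. Substitution in (4) shows that $\lambda_c>0$ and
$$\frac{\psi(0)\psi(1)(o_1-o_0)^2}{\lambda_c}=\frac v{o_c}+(o_0o_1+vv')+o_0o_1v'\,o_c.$$
The function $t\mapsto v/t+o_0o_1v't$ is strictly decreasing on $(0,1)$, because $v\ge o_0>o_0o_1v'$. Hence $0<\lambda_0<\lambda_1$, so $\gamma$ and $\alpha$ are positive for every $x$.

*Condition (iii).* Strict dominance gives a distribution and a value $x$ with $\Delta>0$. There $\Psi_1-\Psi_0$ has a nonzero derivative, which is the statement $\Gamma>0$.

*Combining the conditions.* Refinement does not change $\kappa$, $\gamma$, $\alpha$ or the power sums of $u(P)$. By Lemma 3(a), we can refine the third distribution, preserving (iii), so that its domain sizes are multiples of those of the other two. Refine those two to the same domains. Starting from the first distribution, apply Lemma 3(b) to $\kappa\gamma\alpha$, computed with $\Psi=\Psi_0$ in (4), and then to $\Gamma$. Each condition already obtained is open, so it survives a small enough perturbation. All three conditions now hold together. □

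## C PROOFS OF PROPOSITION 2 AND THEOREM 2

**Proof of Proposition 2.** Suppose $S\perp\!\!\!\perp T\mid\boldsymbol C$ in $\mathcal G$, and let
$$\rho(s,t,\boldsymbol c)=\frac{P(s,t\mid\boldsymbol c)}{P(s\mid\boldsymbol c)P(t\mid\boldsymbol c)}.$$
For every positive $P$, the quotient $P/\rho$ is a distribution, and it equals $P$ on the model. Take any estimand $\Psi$ and define the estimand $\Psi_0(P)=\Psi(P/\rho)$. This is the standard device of imposing a known independence before plugging in.

The derivative of $\log\rho$ in direction $\xi$ is
$$\mathcal N\xi=\mathbb E[\xi\mid S,T,\boldsymbol C]-\mathbb E[\xi\mid S,\boldsymbol C]-\mathbb E[\xi\mid T,\boldsymbol C]+\mathbb E[\xi\mid\boldsymbol C].$$
The operator $\mathcal N$ is self-adjoint, so $\varphi_{\Psi_0}=(1-\mathcal N)\varphi_\Psi$ on the model.

Choose walks of positive length from $Y$ to $S$ and from $Y$ to $T$. Chain the pairwise conditional probabilities along them, with fresh symbols, to obtain kernels $\alpha_y(s)$ and $\beta_y(t)$. Let $\bar\alpha,\bar\beta$ be their averages against $P(y)$. Define
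$$[\alpha,\beta]=\sum_{s,t,\boldsymbol c}\alpha(s)\beta(t)P(\boldsymbol c)\rho(s,t,\boldsymbol c),\qquad U(y)=\frac{[\alpha_y,\beta_y]\,[\bar\alpha,\bar\beta]}{[\alpha_y,\bar\beta]\,[\bar\alpha,\beta_y]}.$$
On the model every bracket equals one, so $\Psi_1(y)\propto\Psi_0(y)U(y)$ is an estimand. Put
$$h=\frac{(\alpha_1-\alpha_0)(S)\,(\beta_1-\beta_0)(T)}{P(S,T\mid\boldsymbol C)}.$$
Its conditional means given $(S,\boldsymbol C)$ and given $(T,\boldsymbol C)$ vanish. Thus $\mathcal Nh=h$, and $h$ is orthogonal to $\varphi_{\Psi_0}$.

By (1), the derivative of $U(y)$ in direction $\xi$ is
$$\sum_{s,t,\boldsymbol c}(\alpha_y-\bar\alpha)(s)\,(\beta_y-\bar\beta)(t)\,P(\boldsymbol c)\,(\mathcal N\xi)(s,t,\boldsymbol c)=P(Y\ne y)^2\,\mathbb E[h\xi].$$
Consequently, at $y=1$,
$$\varphi_{\Psi_1}=\varphi_{\Psi_0}+\psi(0)\psi(1)\big(P(0)-P(1)\big)h.$$
Orthogonality gives $\Psi_0\preccurlyeq\Psi_1$.

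For strictness, take all variables binary. Any one adjacent pair can be made dependent within the model, and we can also arrange $P(1)\ne1/2$. Repeated use of Lemma 3(b) gives all these properties at once. Every $2\times2$ transition along the two walks is then invertible, so $h\ne0$ and the variances differ. □

**Proof of Theorem 2.** The alternatives are clearly exclusive. Suppose that $\Delta=\sigma^2(\Psi_1)-\sigma^2(\Psi_0)$ is not identically zero on the model.

We first show that a variance is a signed sum of expressions. Write each atom as a quotient of marginal sums of $P$, using the total mass as denominator when nothing is conditioned on. An estimand is then homogeneous of degree zero, so $\varphi_\Psi(\boldsymbol v)=\partial\Psi/\partial P(\boldsymbol v)$. The derivative of a marginal $P(\boldsymbol a)$ is the indicator that $\boldsymbol v$ agrees with $\boldsymbol a$. By the product and quotient rules, $\sum_{\boldsymbol v}P(\boldsymbol v)\varphi_\Psi(\boldsymbol v)^2$ is a signed sum of terms, each summing an expression over symbols subject to equalities between symbols. Each variable has at most one free symbol, so substitution removes all these equalities.

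Now evaluate $F$ and $H$ at the marginal probability vector of $X$, whose power sums $\sum_{x'}P(x')^r$ are expressions. Summing the representation of $\Delta$ over $y$, we compute expressions $U_\pm$, with no free symbol other than $x$, such that
$$U_+-U_-=2(H-F)\Delta.$$
Define the estimands
$$\Psi=\frac{U_+\Psi_0+U_-\Psi_1}{U_++U_-},\qquad\Psi'=\frac{U_-\Psi_0+U_+\Psi_1}{U_++U_-}.$$
By (1),
$$\sigma^2(\Psi')-\sigma^2(\Psi)=\frac{2(H-F)\Delta^2}{U_++U_-}.$$
This is always nonnegative if $Q$ has no integer zero.

Otherwise, Lemma 3(a) gives a model distribution with $\Delta\ne0$ in which $X$ has at least as many values as $u^*$ has entries. On those domains, take all variables independent. Choose a positive marginal for $X$ close to $u^*$, normalized and padded with zeros, so that $H<F$. Lemma 3(b) gives a nearby distribution with both $H<F$ and $\Delta\ne0$, where dominance fails. □

## D PROOFS OF THEOREMS 3 AND 4

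In $\mathcal G_5$ we have $\psi(y)=P(y\mid x)$ and $(A,B,Y)\perp\!\!\!\perp I\mid X$. Apply Lemma 2 with
$$W(y'\mid a,b)=P(y'\mid a,b),\qquad g(y'\mid y_1,y_2)=\sum_{a,b}P(y'\mid a,b)P(a\mid y_1)P(b\mid y_2).$$
All the resulting coins are acyclic sum-products. Again $F$ and $H$ are evaluated at $u(P)$.

Let $\bar x$ be the other treatment value, used only in the analysis. Define
$$\varphi_0=\frac{\mathbb 1\{X=x\}}{P(x)}\big(\mathbb 1\{Y=y\}-\psi(y)\big),\qquad\ell(I)=\frac{P(I\mid\bar x)}{P(I\mid x)}-1,$$
and let $\sigma_0^2=\mathbb E[\varphi_0^2]>0$ and $\chi^2=\mathbb E[\ell^2\mid x]$. Since $\mathbb E[\ell\mid x]=0$ and $I\perp\!\!\!\perp Y\mid X$, every real $\tau$ satisfies
$$\mathbb E\big[\varphi_0^2(1+\tau\ell)^2\big]=\sigma_0^2(1+\tau^2\chi^2).\tag{8}$$

For a coin $\mu$ with no input other than $x$, set
$$\nu_\mu(i)=\sum_cP(i\mid c)\mu(c),\qquad\Psi_\mu=\sum_iP(y\mid x,i)\,\nu_\mu(i),$$
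where $c$ is a symbol of $Y$. Then $\Psi_\mu$ is an estimand. The influence function of $P(y\mid x,i)$ is $\varphi_0\mathbb 1\{I=i\}/P(i\mid x)$. Also, on the model,
$$P(i\mid c)=P(x\mid c)P(i\mid x)+P(\bar x\mid c)P(i\mid\bar x).$$
So (1) gives
$$\varphi_{\Psi_\mu}=\varphi_0(1+\tau_\mu\ell),\qquad\tau_\mu=\sum_cP(\bar x\mid c)\mu(c)\ge0.\tag{9}$$
The number $\tau_\mu$ is affine in the bias $\mu(1)$, with slope
$$\delta=P(\bar x\mid Y=1)-P(\bar x\mid Y=0)=\frac{P(x)\,\omega}{P(0)P(1)},\qquad\omega=P(1)-P(1\mid x)\in\mathcal D.$$

**A family of counterexamples.** Suppose $Q$ has an integer zero. For every $L\ge1$, some $P\in\mathcal M(\mathcal G_5)$ with binary $I$ satisfies
$$LH<F,\qquad\kappa\,\omega\,\chi^2\,\operatorname{Var}\big(P(1\mid x,A)\big)\ne0.\tag{10}$$
The first condition holds at (7), where $H=0<F$. The second holds when $A,B$ are fair bits, $I,X$ are dependent bits, and $P(1\mid x',a,b)=(1+x'+ab)/4$. Refine $A$ and $B$ in this second distribution and apply Lemma 3(b).

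**Proof of Theorem 3.** Define
$$K_i(y\mid y')=\sum_aP(y\mid x,i,a)P(a\mid x,i,y'),$$
and define $K$ in the same way with $i$ omitted. At every positive distribution, $K_i$ has stationary distribution $P(\cdot\mid x,i)$. Hence
$$K_i(y\mid y')=(1-\lambda_i)P(y\mid x,i)+\lambda_i\mathbb 1\{y=y'\}.$$
On the model, $K_i=K$ and
$$\lambda_i=\lambda=\frac{\operatorname{Var}(P(1\mid x,A))}{\operatorname{Var}(Y\mid x)}\in[0,1).$$

Given coins $\mu_1,\dots,\mu_n$, let $\tilde\mu_j$ be $\mu_j$ passed through $K$ a total of $n-j$ times. This multiplies differences of biases by $\lambda^{n-j}$. Define
$$\Psi^{(n+1)}(y)=P(y\mid x),\qquad\Psi^{(j)}(y)=\sum_{i,y'}K_i(y\mid y')\,\nu_{\tilde\mu_j}(i)\,\Psi^{(j+1)}(y').$$
Each $\Psi^{(j)}$ is an acyclic sum-product estimand. By (1),
$$\varphi_{\Psi^{(j)}}=(1-\lambda)\varphi_{\Psi_{\tilde\mu_j}}+\lambda\varphi_{\Psi^{(j+1)}}.$$
By (9), $\Psi^{(1)}$ therefore has influence function $\varphi_0(1+\tau\ell)$, where
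$$\tau=(1-\lambda)\sum_{j=1}^n\lambda^{j-1}\tau_{\tilde\mu_j}\ge0.$$

Lemma 2 puts $f=\kappa^{2d}\omega(H-F)$ in the form (2). Apply the construction to its two lists of coins, obtaining estimands $\Psi^\pm$ with coefficients $\tau^\pm\ge0$. The factors $\lambda^{j-1}$ and $\lambda^{n-j}$ give every coin the same coefficient, so
$$\tau^+-\tau^-=(1-\lambda)\lambda^{n-1}\,\delta\omega\,\kappa^{2d}(H-F).$$
Here $\delta\omega\ge0$. If $Q$ has no integer zero, then $\tau^+\ge\tau^-\ge0$ everywhere, and (8) gives $\Psi^-\preccurlyeq\Psi^+$. If $Q$ has a zero, (10) with $L=1$ gives $\tau^->\tau^+\ge0$ and $\chi^2>0$. Dominance then fails. □

**Proof of Theorem 4.** For $f$ of the form (2), with coins that have no inputs, define the estimand
$$\Psi_f(y)\propto P(y\mid x)\prod_{j=1}^n\frac{\Psi_{\mu_j^+}(y)}{\Psi_{\mu_j^-}(y)}.$$
On the model, $P(y\mid x)$ and every $\Psi_{\mu_j^\pm}(y)$ equal $\psi(y)$. By (9), the influence function before normalization is
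$$\varphi_0+\sum_j\big(\varphi_{\Psi_{\mu_j^+}}-\varphi_{\Psi_{\mu_j^-}}\big)=\varphi_0(1+\delta f\ell).$$
This sums to zero over $y$, so normalization leaves it unchanged.

Take $\Psi=\Psi_f$ with $f=\kappa^{2d-1}F$, and $\Psi'=\Psi_{f'}$ with $f'=\kappa^{2d-1}H$. By (8),
$$\frac{\sigma^2(\Psi)}{\sigma^2(\Psi')}=\frac{1+\delta^2\kappa^{4d-2}F^2\chi^2}{1+\delta^2\kappa^{4d-2}H^2\chi^2}.$$
If $Q$ has no integer zero, then $0\le F\le H$, and the ratio is at most one.

Otherwise, choose $P$ satisfying (10). Keep the distribution of $(X,A,B,Y)$ and the table $P(i\mid\bar x)$ fixed, and let one entry of $P(i\mid x)$ tend to zero. These distributions remain in $\mathcal M(\mathcal G_5)$. The quantities $F,H,\kappa,\delta$ do not change, while $\chi^2\to\infty$. The ratio therefore eventually exceeds $L^2$. Since $L$ is arbitrary, its supremum is infinite. □
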